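# A 2-Approximation for Minimum-Norm Load Balancing on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In *minimum-norm load balancing* (MinNormLB), $n$ jobs must be assigned to $m$ unrelated machines so as to minimize a given monotone, symmetric norm of the machine loads. The best factor known so far is $2+\epsilon$, due to Ibrahimpur and Swamy [9]. For every fixed $\epsilon\in(0,1)$, we give a deterministic polynomial-time algorithm with approximation factor $2-\frac{1-\epsilon}{m}$, using only a value oracle for the norm. In particular, MinNormLB has a $2$-approximation algorithm. No smaller constant is possible under the Almost-Exponential Time Hypothesis, by a recent hardness result for makespan [2].

The algorithm computes a polynomial-size list of assignments without looking at the norm, and the list contains an assignment achieving this factor for each norm. Given the ability to sample Poisson variables, the same list yields a randomized $\big(2-\frac{1-\epsilon}{m}\big)$-approximation for the stochastic problem with independent Poisson jobs.

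**Keywords and phrases** Approximation algorithms, Load balancing, Minimum-norm optimization, Iterative rounding

## 1 Introduction

An instance of *minimum-norm load balancing* (MinNormLB) consists of a set $J$ of $n$ jobs, machines $[m]=\{1,\dots,m\}$, nonnegative rational processing times $p_{ij}$, and a norm $f$ on $\mathbb R^m$. The norm is *monotone*, meaning that $f(u)\le f(v)$ whenever $0\le u\le v$, and *symmetric*, meaning that it is invariant under permutations of the coordinates. An assignment $\sigma:J\to[m]$ places load $\mathsf{load}_\sigma(i)=\sum_{j:\sigma(j)=i}p_{ij}$ on machine $i$, and the objective is to minimize $f(\mathsf{load}_\sigma)$. In the stochastic variant PoisNormLB, job $j$ has a Poisson size with mean $\lambda_{ij}$ on machine $i$, distinct jobs are independent, and the objective is the expected norm.

Chakrabarty and Swamy introduced MinNormLB and obtained the factors $38+\epsilon$ [4] and $4+\epsilon$ [5]. Ibrahimpur and Swamy [9] reached $2+\epsilon$, for both MinNormLB and PoisNormLB, and we know of no later improvement. A factor of $2$ or less was known for particular norms:

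- for makespan, Lenstra, Shmoys and Tardos [13] obtained $2$, and Shchepin and Vakhania [17] obtained $2-\frac1m$;
- for $\ell_p$ norms, see [1, 11, 10];
- for the $\mathsf{Top}_\ell$ norm, which sums the $\ell$ largest coordinates, see [4].

Even for ordered norms, which are nonnegative combinations of $\mathsf{Top}_\ell$ norms, the guarantee in [4] is $2+\epsilon$. On the negative side, Azar, Panigrahi and Vardi [2] showed that makespan has no polynomial-time approximation within any constant below $2$, assuming Almost-ETH. (This hypothesis says that 3-SAT on $N$ variables has no $2^{O(N^{1-c})}$-time algorithm for any $c>0$.) The remaining question about the constant is whether $2$ itself is achievable for all norms.

**Our contributions.** We show that it is. Fix $\epsilon\in(0,1)$ and let $\rho=2-\frac{1-\epsilon}{m}$. The norm is given by a value oracle.

- We give a deterministic polynomial-time $\rho$-approximation for MinNormLB on unrelated machines (Theorem 4.1). Taking $\epsilon=\frac12$ gives a factor strictly below $2$ for every $m$.
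- The guarantee follows from a statement that involves no norm (Theorem 4.2). We compute a polynomial-size list of assignments such that, for every assignment $\sigma^*$, some $\sigma$ in the list satisfies
$$\sum_i\big(\mathsf{load}_\sigma(i)-\rho t\big)^+\le(1+\epsilon)\sum_i\big(\mathsf{load}_{\sigma^*}(i)-t\big)^+\qquad\text{for all }t\ge0 .$$
The list is thus a *portfolio* in the sense of [7]. The inequality also shows that, in every norm, $\sigma$ is within a factor $1+\epsilon$ of the vector obtained by adding the sorted loads of $\sigma^*$ in consecutive pairs (Corollary 4.3).
- Given the ability to sample Poisson variables, we obtain a randomized $\rho$-approximation for PoisNormLB on unrelated machines (Theorem 3.1).

The degree of the polynomial in the running time is a very large constant depending on $\epsilon$, and we have not tried to optimize it. Our factor approaches the makespan bound $2-\frac1m$ as $\epsilon\to0$, but does not attain it.

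**Our techniques.** The algorithm of [9] loses $\epsilon$ in two places. It guesses the optimal loads only approximately. Also, to accommodate its $O(\log m)$ side constraints, its rounding may exceed a machine's fractional load by slightly more than one job. (The framework of [3] has a similar loss.) Polynomial running time forces these errors to be constants. Shmoys–Tardos rounding [18] avoids the second loss, but it leads to a minimum-norm perfect-matching problem, whose natural LP has a large integrality gap [6].

Our starting point is an LP that leaves room for some of these errors. A job placed on a machine of load $h$ is viewed as a rectangle of *height* $h$ and *width* $p_{ij}/h$. Each machine has width capacity $1$, and the total width at each height is limited by the number of machines of that load. If a machine ends up with rectangles of total width at most $2$, then its load exceeds $2t$ by at most $\sum_e w_e(h_e-t)^+$, where $w_e,h_e$ are the widths and heights. For a non-increasing optimal load vector $o$, this suggests the bound
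$$\mathsf{Top}_\ell(\mathsf{load}_\sigma)\le 2\ell o_\ell+\sum_i(o_i-o_\ell)^+ .$$
A $2$-approximation could afford twice the last term. So we may lose a constant factor in the *excess* $\sum_i(o_i-t)^+$, provided that we lose nothing in the width.

This calls for two further ingredients. The first is a guess of the optimal loads whose error is small relative to the excess, which can be far smaller than the loads themselves. We obtain it from grids whose mesh adapts to the load profile (Lemma 2.3).

The second is a rounding that obeys the side constraints without the extra loss in width. We show that if iterative rounding cannot drop any machine constraint, then the total variance $\sum_e x_e(1-x_e)$ is linear in the number of side constraints, apart from machines carrying one specific configuration of two wide rectangles. Those machines can be handled directly. Once the variance is small, a side constraint can be moved into the objective at little cost.

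Several tools come from earlier work. Thresholds, geometrically spaced ranks, and the combination of partial enumeration with iterative rounding are from [4, 9]. Indexing assignment variables by a load level is a familiar device (see, e.g., [14]). Counting with the quantities $1-x_e$ is standard in iterative relaxation [12, 15]. Our last step sorts edges by size as in [18], and gains $1/m$ per machine in the spirit of [17].

## 2 Preliminaries

We assume $m\ge2$, since the case $m=1$ is trivial. All norms below are monotone and symmetric. For $v\in\mathbb R^m_{\ge0}$, let $v^\downarrow$ be $v$ sorted in non-increasing order, and let $\mathsf{Top}_\ell(v)=\sum_{i\le\ell}v_i^\downarrow$. Write $a^+=\max\{a,0\}$, and let $N^{>\theta}(v)$ be the number of coordinates larger than $\theta$. The *excess* of $v$ over $t\ge0$ is
$$\mathsf{Ex}_t(v):=\sum_i(v_i-t)^+=\int_t^\infty N^{>\theta}(v)\,d\theta .$$

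**Claim 2.1** (see Claim 2.3 in [9]). *We have $\mathsf{Top}_\ell(v)=\min_{t\ge0}\big(\ell t+\mathsf{Ex}_t(v)\big)$, and the minimum is attained at $t=v^\downarrow_\ell$.*

**Theorem 2.2** ([8]; see Theorem 2.4 in [9]). *Let $u,v\in\mathbb R^m_{\ge0}$ and $c\ge0$. If $\mathsf{Top}_\ell(u)\le c\,\mathsf{Top}_\ell(v)$ for all $\ell\in[m]$, then $f(u)\le cf(v)$ for every norm $f$.*

Fix $\delta>0$ such that $1/\delta$ is an integer and $1/\delta\ge10$. We use the parameters
$$\mu=\frac{1-\delta}{m},\qquad \alpha=\frac{\delta^2}{16},\qquad K=\frac2{\alpha^2}=\frac{512}{\delta^4},\qquad H=\frac{2^{19}}{\delta^{10}} .$$
Ranks above $H$ are grouped into blocks. Set $\ell_1=H+1$, $n_r=\lceil\delta\ell_r\rceil$ and $\ell_{r+1}=\ell_r+n_r$. Block $r$ consists of the $n_r$ ranks $\ell_r,\dots,\ell_{r+1}-1$. Let $k$ be the number of indices $r$ with $\ell_r\le m$. Then $k=O(\delta^{-1}\log m)$, and
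$$(1+\delta)\ell_r\le\ell_{r+1}\le2\ell_r,\qquad \ell_{r+1}-1\le(1+\delta)\ell_r. \tag{1}$$

The next lemma lets us guess one upper bound per block while nearly preserving the excess at every threshold.

**Lemma 2.3.** *Given $U>0$, let $\Delta=\delta\mu U/4$. We can enumerate a set $\mathcal T\subseteq\mathbb R^k_{>0}$ of size $m^{O(\delta^{-1}\log(1/\delta))}$ with the following property. For every non-increasing $o\in[0,U]^m$, there is $\tau\in\mathcal T$ such that $\tau_r\ge o_{\ell_r}$ for all $r\in[k]$, and*
$$\sum_{i\le\min\{H,m\}}(o_i-t)^++\sum_{r\in[k]}n_r(\tau_r-t)^+\le(1+3\delta)\,\mathsf{Ex}_t(o)+\Delta\qquad\forall t\ge0. \tag{2}$$

*Proof.* If $k=0$, the empty vector works, so assume $k\ge1$. Write $a_r=o_{\ell_r}$ and $N(\theta)=N^{>\theta}(o)$. Note that $N(\theta)\ge\ell_r$ if and only if $\theta<a_r$. Define
$$A_r=\Delta+\delta\int_{a_r}^\infty N(\theta)^2d\theta,\qquad b_r=\lfloor\log_2(A_r/\Delta)\rfloor,\qquad \gamma_r=\frac{2^{b_r}\Delta}{\ell_r^2}.$$
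Let $\tau_r$ be the smallest multiple of $\gamma_r$ that is strictly larger than $a_r$.

We first bound the number of vectors $\tau$ that arise in this way. The integers $b_r$ are non-decreasing and lie between $0$ and $\log_2(1+4m^2/\mu)=O(\log m)$. So there are $2^{k+O(\log m)}$ possible sequences $(b_r)$, and each determines $(\gamma_r)$. Since $\gamma_1\ge\Delta/m^2$, there are $O(m^3/\delta)$ possibilities for $\tau_1$.

Let $r\ge2$. By (1), $\gamma_{r-1}\le4\gamma_r$. On $[a_r,a_{r-1})$ we have $N(\theta)\ge\ell_{r-1}\ge\ell_r/2$, and so
$$a_{r-1}-a_r\le\frac{4A_r}{\delta\ell_r^2}\le\frac{8\gamma_r}{\delta}.$$
Hence $\tau_r$ is a multiple of $\gamma_r$ in $[\tau_{r-1}-(4+8/\delta)\gamma_r,\ \tau_{r-1}+\gamma_r]$. This leaves at most $9/\delta$ possibilities once $\tau_{r-1}$ is known. Let $\mathcal T$ consist of the positive vectors generated by these choices. It has the stated size.

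We now prove (2). First suppose that each $\tau_r$ is replaced by $a_r$. The left side becomes
$$\int_t^\infty\Big(\min\{H,N(\theta)\}+\sum_{r:a_r>\theta}n_r\Big)d\theta .$$
If no $a_r$ exceeds $\theta$, the integrand is at most $N(\theta)$. Otherwise, let $r$ be the largest index with $a_r>\theta$. The integrand is then $\ell_{r+1}-1\le(1+\delta)\ell_r\le(1+\delta)N(\theta)$. So the integral is at most $(1+\delta)\mathsf{Ex}_t(o)$.

To account for the replacement, we claim that
$$(\tau_r-t)^+\le(a_r-t)^++\frac1{\ell_r^2}\Big(\Delta+\delta\int_{\max\{t,a_r\}}^\infty N(\theta)^2d\theta\Big). \tag{3}$$
We have $\tau_r\le a_r+A_r/\ell_r^2$, which gives (3) when $t\le a_r$. When $t>a_r$, we have $\tau_r-t\le A_r/\ell_r^2-(t-a_r)$. The interval $[a_r,t]$ contributes at most $t-a_r$ to $A_r/\ell_r^2$, because $N(\theta)<\ell_r$ there. So (3) holds in this case too.

By (1), $n_r/\ell_r^2\le2(1/\ell_r-1/\ell_{r+1})$. Therefore $\sum_{r:\ell_r>N}n_r/\ell_r^2\le2/N$ for every $N\ge1$. Multiply (3) by $n_r$ and sum over $r$. The $\Delta$-terms add up to at most $2\Delta/H\le\Delta$. The integral terms add up to
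$$\delta\int_t^\infty N(\theta)^2\sum_{r:\ell_r>N(\theta)}\frac{n_r}{\ell_r^2}\,d\theta\le2\delta\,\mathsf{Ex}_t(o).\qquad∎$$

## 3 Stochastic minimum-norm load balancing with Poisson jobs

We first derive the stochastic result from the deterministic list constructed in Section 4. As in [9], we assume that Poisson variables of a given mean can be sampled.

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$. Given $\eta>0$ and a value oracle for $f$, we can compute a $\big(2-\frac{1-\epsilon}m\big)$-approximate solution to PoisNormLB on unrelated machines with probability at least $1-\eta$. The running time and the number of samples are polynomial in the input size and $1/\eta$.*

Scale $f$ so that $f(1,0,\dots,0)=1$. For $y\in\mathbb R^m_{\ge0}$, let $g(y)$ be the expected norm of a vector of independent Poisson variables with means $y_1,\dots,y_m$. The cost of $\sigma$ is $g(\Lambda^\sigma)$, where $\Lambda^\sigma$ is its load vector for the sizes $\lambda_{ij}$.

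**Fact 3.2** (Theorem 3.3 and Lemmas 3.4–3.6 in [9]; part (a) is from [16]).

- (a) *If $\mathsf{Top}_\ell(y)\le\mathsf{Top}_\ell(y')$ for all $\ell\in[m]$, then $g(y)\le g(y')$.*
- (b) *$g(\theta y)\le\theta g(y)$ for all $\theta\ge1$.*
- (c) *$1-e^{-\|y\|_1}\le g(y)\le\|y\|_1$.*
- (d) *If $\|y\|_1\ge\epsilon'>0$, then $\mathrm{poly}(m,1/\epsilon',1/\eta')$ samples suffice to estimate $g(y)$ within a factor $1\pm\epsilon'$ with probability at least $1-\eta'$.*

*Proof of Theorem 3.1.* Let $\epsilon'=\epsilon/(12m)$ and $S=\sum_j\min_i\lambda_{ij}$. Every assignment has $\|\Lambda^\sigma\|_1\ge S$.

If $S\le\epsilon'$, assign each job to a machine minimizing $\lambda_{ij}$. By (c), this costs at most $S$, while the optimum is at least $1-e^{-S}\ge S/(1+S)$. The ratio is at most $1+\epsilon'\le2-\frac{1-\epsilon}m$.

Otherwise, compute the list $\mathcal L$ of Theorem 4.2 for the sizes $\lambda_{ij}$, with parameter $\epsilon/2$. Let $\rho'=2-\frac{1-\epsilon/2}{m}$, and let $\sigma^*$ be optimal. By Corollary 4.3(a), some $\sigma\in\mathcal L$ has $\mathsf{Top}_\ell(\Lambda^\sigma)\le\rho'\mathsf{Top}_\ell(\Lambda^{\sigma^*})$ for all $\ell$. By (a) and (b), $g(\Lambda^\sigma)\le\rho'g(\Lambda^{\sigma^*})$.

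Estimate the cost of each member of $\mathcal L$ using (d) with $\eta'=\eta/|\mathcal L|$, and return one with the smallest estimate. With probability at least $1-\eta$, the ratio is at most $\rho'\frac{1+\epsilon'}{1-\epsilon'}\le\rho'+6\epsilon'=2-\frac{1-\epsilon}m$. ∎

## 4 A $\big(2-\frac{1-\epsilon}{m}\big)$-approximation for MinNormLB on unrelated machines

**Theorem 4.1.** *For every fixed $\epsilon\in(0,1)$, there is a deterministic polynomial-time $\big(2-\frac{1-\epsilon}{m}\big)$-approximation algorithm for MinNormLB on unrelated machines that accesses the norm only through a value oracle.*

We prove the following stronger statement. Recall that $\rho=2-\frac{1-\epsilon}m$, and note that $\rho\ge1+\epsilon$.

**Theorem 4.2.** *Let $\epsilon\in(0,1)$. Given only the processing times, we can deterministically compute a list $\mathcal L$ of assignments, in time $(mn)^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size, with the following property. For every assignment $\sigma^*$, there is $\sigma\in\mathcal L$ such that*
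$$\mathsf{Ex}_{\rho t}(\mathsf{load}_\sigma)\le(1+\epsilon)\,\mathsf{Ex}_t(\mathsf{load}_{\sigma^*})\qquad\forall t\ge0. \tag{4}$$

**Corollary 4.3.** *Suppose that $\sigma,\sigma^*$ satisfy (4). Let $o=\mathsf{load}_{\sigma^*}^\downarrow$, and let $o^{\mathrm{pair}}=(o_1+o_2,\,o_3+o_4,\dots)\in\mathbb R^m$, where $o_i=0$ for $i>m$. Then:*

- (a) *$\mathsf{Top}_\ell(\mathsf{load}_\sigma)\le\rho\,\mathsf{Top}_\ell(o)$ for all $\ell\in[m]$;*
- (b) *$f(\mathsf{load}_\sigma)\le\min\{\rho f(o),\ (1+\epsilon)f(o^{\mathrm{pair}})\}$ for every norm $f$.*

*Proof.* By Claim 2.1 and (4), $\mathsf{Top}_\ell(\mathsf{load}_\sigma)\le\rho\ell t+(1+\epsilon)\mathsf{Ex}_t(o)$ for all $t\ge0$. Taking $t=o_\ell$ gives (a). Taking $t=o_{2\ell}$ gives the bound $(1+\epsilon)\big(2\ell t+\mathsf{Ex}_t(o)\big)=(1+\epsilon)\mathsf{Top}_\ell(o^{\mathrm{pair}})$. Now apply Theorem 2.2. ∎

Theorem 4.1 follows by returning a member of $\mathcal L$ of minimum norm. In the rest of the section, $\delta=1/\lceil10/\epsilon\rceil$, and the other parameters are as in Section 2.

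**LP relaxation.** Write $p_i(S)=\sum_{j\in S}p_{ij}$. A *guess* consists of the following data.

- A set of $\min\{H,m\}$ *head* machines. The other machines are *tail* machines.
- For each head machine $i$, a set $J_i$ of at most $1/\delta$ jobs, and a number $u_i=(1+\delta)^ap_i(J_i)$ for an integer $0\le a\le\lceil\log_{1+\delta}n\rceil$. The sets $J_i$ are disjoint.
- A number $U=2^ap_{ij}>0$, for some $i,j$ and an integer $0\le a\le\lceil\log_2n\rceil$, and a vector $\tau$ from the set $\mathcal T$ of Lemma 2.3.

There are $(mn)^{\mathrm{poly}(1/\delta)}$ guesses. Given a guess, we assign each $J_i$ to $i$. For each remaining job $j$, we create the following *edges*.

- For each head machine $i$ with $p_{ij}\le\delta p_i(J_i)$, an edge $(i,j)$.
- For each tail machine $i$ and each $r\in[k]$ with $p_{ij}\le\tau_r$, an edge $e=(i,j,r)$. It has *level* $r$, *height* $h_e=\tau_r$ and *width* $w_e=p_{ij}/\tau_r\le1$.

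An edge $e$ between $i$ and $j$ has size $p_e=p_{ij}$, so $p_e=w_eh_e$ on tail machines. Let $E(j)$, $E(i)$ and $E_r$ be the sets of edges at job $j$, at machine $i$, and of level $r$, respectively. For a vector $x$ and an edge set $A$, let $x(A)=\sum_{e\in A}x_e$. The LP asks for $x\ge0$ such that
$$x(E(j))=1\qquad\text{for each remaining job }j, \tag{5}$$
$$p_i(J_i)+\sum_{e\in E(i)}p_ex_e\le u_i\qquad\text{for each head machine }i, \tag{6}$$
$$\sum_{e\in E(i)}w_ex_e\le1\qquad\text{for each tail machine }i, \tag{7}$$
$$\sum_{e\in E_r}w_ex_e\le n_r\qquad\text{for each }r\in[k]. \tag{8}$$

**Claim 4.4.** *Let $\sigma^*$ be an assignment with sorted load vector $o\ne0$. There is a guess for which the LP is feasible and:*

- *the head machines are the $\min\{H,m\}$ most loaded machines of $\sigma^*$, and $u_i\le(1+\delta)\mathsf{load}_{\sigma^*}(i)$ for each of them;*
- *$o_1\le U\le2o_1$, and $\tau$ satisfies (2).*

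*Proof.* Rank the machines by their load under $\sigma^*$, and take the first $\min\{H,m\}$ as head machines. Let $J_i$ consist of the $1/\delta$ largest jobs that $\sigma^*$ assigns to $i$, or all of them if there are fewer. Every other job on $i$ has size at most $\delta p_i(J_i)$.

The load of a machine is between $1$ and $n$ times the size of its largest job. Hence we can choose $u_i\in[\mathsf{load}_{\sigma^*}(i),(1+\delta)\mathsf{load}_{\sigma^*}(i)]$ and $U\in[o_1,2o_1]$. Take $\tau$ from Lemma 2.3.

Now encode $\sigma^*$ as a $0/1$ vector, using level-$r$ edges on each tail machine whose rank is in block $r$. Such a machine has load at most $o_{\ell_r}\le\tau_r$. So these edges exist and have total width at most $1$. Since block $r$ contains at most $n_r$ machines, all constraints hold. ∎

**Rounding algorithm.** The main work is the following lemma, which we prove at the end of the section.

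**Lemma 4.5.** *If the LP for a guess is feasible, we can compute in polynomial time an assignment $\sigma$ such that:*

- (a) *$\mathsf{load}_\sigma(i)\le(1+2\delta)u_i$ for every head machine $i$;*
- (b) *for all $t\ge0$,*
$$\sum_{i\ \mathrm{tail}}\big(\mathsf{load}_\sigma(i)-(2-\mu)t\big)^+\le(1+2\delta)(1+\delta)\sum_{r\in[k]}n_r(\tau_r-t)^+ .$$

The list $\mathcal L$ contains the output of Lemma 4.5 for every guess with a feasible LP. It also contains an assignment that sends each job $j$ to a machine minimizing $p_{ij}$.

**Analysis.**

*Proof of Theorem 4.2.* Let $o=\mathsf{load}^\downarrow_{\sigma^*}$. If $o=0$, the last-mentioned assignment has zero load and satisfies (4). Otherwise, let $\sigma$ be the output for the guess in Claim 4.4.

Put $c=(1+2\delta)(1+\delta)$, and note that $c\le2-\mu$ since $\mu\le\frac12$. A head machine $i$ has $\mathsf{load}_\sigma(i)\le c\,\mathsf{load}_{\sigma^*}(i)$, and so
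$$\big(\mathsf{load}_\sigma(i)-(2-\mu)t\big)^+\le c\big(\mathsf{load}_{\sigma^*}(i)-t\big)^+ .$$
Combining this with Lemma 4.5(b) and (2) gives
$$\mathsf{Ex}_{(2-\mu)t}(\mathsf{load}_\sigma)\le c\big((1+3\delta)\mathsf{Ex}_t(o)+\Delta\big)\le(1+8\delta)\mathsf{Ex}_t(o)+2\Delta .$$
Since $2\Delta\le\delta\mu o_1\le\delta\mu\big(t+\mathsf{Ex}_t(o)\big)$, the right side is at most $(1+9\delta)\mathsf{Ex}_t(o)+\delta\mu t$.

Raising the threshold by $\delta\mu t$ either makes the excess zero or decreases it by at least $\delta\mu t$. Therefore
$$\mathsf{Ex}_{(2-\mu+\delta\mu)t}(\mathsf{load}_\sigma)\le(1+9\delta)\mathsf{Ex}_t(o).$$
Finally, $9\delta\le\epsilon$ and $2-\mu+\delta\mu=2-(1-\delta)^2/m\le\rho$. This proves (4). ∎

### Proof of Lemma 4.5

We maintain a vector $x$, initially a feasible LP solution, and write $y_e=1-x_e$. An edge is *fractional* if $0<x_e<1$. A coordinate that becomes $0$ or $1$ is never changed again. For a machine $i$, let $F_i$ be its set of fractional edges, and define
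$$s_i=y(F_i),\qquad V_i=\sum_{e\in F_i}x_ey_e .$$
For a tail machine, let $W_i$ be the total width of its edges with $x_e>0$.

Each machine starts out *active*, and may later be *released* or *closed*. Constraints (6) and (7) are imposed only for active machines. A released machine has no constraint of its own. A closed machine has a single constraint, on a pair of edges of the following kind.

**Definition 4.6.** Two distinct fractional edges $e,e'$ at an active tail machine, named so that $h_e\ge h_{e'}$, form a *critical pair* if:

- (i) $w_e,w_{e'}\ge1-\alpha$;
- (ii) $1-\alpha\le x_e+x_{e'}\le1+\mu$;
- (iii) every other edge at the machine has $x$-value either $0$ or at least $1-\alpha$.

There are three rules for changing the status of an active machine $i$.

- **R1.** If $i$ is a head machine with $s_i\le2$, release it.
- **R2.** If $i$ is a tail machine with $W_i\le2-\mu$, release it.
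- **R3.** If $i$ has a critical pair $e,e'$, release it when $h_{e'}<(1-\delta)h_e$. Otherwise close it, and from then on impose $x_e+x_{e'}\le1+\mu$.

We will pay for a closed machine using its fractional solution at the moment of closing. Accordingly, define the *charge vector* $z$ as follows. On a machine that is not closed, $z_e=x_e$. On a closed machine, $z_e$ is the value that $x_e$ had when the machine was closed. For a fixed status of the machines, $z$ is an affine function of $x$, and applying a rule does not change $z$.

We also maintain an index $\kappa$, initially $k$, and a linear function $\Psi(z)$ with nonnegative coefficients, initially $0$. The *current polytope* consists of the vectors $x\in[0,1]^E$, where $E$ is the set of all edges, that keep the integral coordinates fixed and satisfy (5), the constraints of the active and closed machines, and
$$\sum_{e\in E_r}w_ez_e\le n_r\qquad\text{for }r\le\kappa. \tag{9}$$

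**Algorithm 1.**

- **P1.** Replace $x$ by a vertex of the current polytope that minimizes $\Psi(z)$.
- **P2.** If one of R1–R3 applies to some active machine, apply it and go to P1.
- **P3.** Otherwise, if $\kappa\ge1$, *drop level $\kappa$* as follows. Let $x^{(\kappa)}=x$, and let $F^{(\kappa)}$ be the set of fractional level-$\kappa$ edges at machines that are not closed. Add the term $\kappa^{-3}\sum_{e\in F^{(\kappa)}}(1-x_e^{(\kappa)})z_e$ to $\Psi$, decrease $\kappa$ by one, and go to P1.
- **P4.** Otherwise, round $x$ to a $0/1$ vector using Lemma 4.9 below. Assign each remaining job along its chosen edge.

The vector $x$ remains feasible after P2 and P3, so P1 is well defined and never increases $\Psi(z)$. Step P1 is executed at most $m+k+1$ times. Earlier iterates enter only the objective and the right-hand sides, and never the constraint matrix. Thus each iteration multiplies the common denominator of the iterates by an integer of polynomial length, and the algorithm runs in polynomial time.

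We first describe the machines to which no rule applies.

**Lemma 4.7.** *Let $i$ be an active tail machine to which neither R2 nor R3 applies. Then $s_i>1-\mu$ and $V_i\le K(s_i-1+2\mu)$.*

*Proof.* By (7) and the failure of R2, we have $2-\mu<W_i\le1+\sum_{e\in F_i}w_ey_e$. So $s_i\ge\sum_{e\in F_i}w_ey_e>1-\mu$. With $D=s_i-1+2\mu$, it follows that
$$\mu<D\qquad\text{and}\qquad\sum_{e\in F_i}(1-w_e)y_e<D .$$
If $D\ge\alpha^2$, then $V_i\le s_i\le1+D\le KD$. So assume $D<\alpha^2$, and put $\xi=D/\alpha$. Then $\mu<\xi<\alpha$. It suffices to show $V_i\le5\xi$, since $5/\alpha\le K$.

Let $B=\{e\in F_i:w_e\ge1-\alpha\}$. Then $y(F_i\setminus B)\le\xi$, and hence
$$1-2\xi\le y(B)\le1+\alpha .$$
Also $x(B)\le1/(1-\alpha)$ by (7). Since $|B|=x(B)+y(B)$, we have $|B|\in\{1,2\}$. If $|B|=1$, then $x(B)\le2\xi$, and $V_i\le x(B)+y(F_i\setminus B)\le3\xi$.

Now let $B=\{e,e'\}$, and let $R$ be the set of other edges at $i$ with positive $x$-value. Each edge of $R$ has $x$-value at least $1-\xi$, and $x(B)=2-y(B)\ge1-\alpha$. As $B$ is not a critical pair, we must have $x(B)>1+\mu$.

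Suppose that $x_e,x_{e'}\le1-\xi$. Write $a=1-w_e$ and $a'=1-w_{e'}$. Then (7) gives
$$(1-\xi)\,w(R)\le1-x(B)+ax_e+a'x_{e'}\le-\mu+(1-\xi)(a+a').$$
Hence $w(R)\le a+a'-\mu$, and $W_i=2-a-a'+w(R)\le2-\mu$. This contradicts the failure of R2.

So one of the two edges, say $e$, has $y_e<\xi$. Then $x_{e'}=1-y(B)+y_e\le3\xi$, and $V_i\le y_e+x_{e'}+y(F_i\setminus B)\le5\xi$. ∎

For a machine that is not closed, define its *surplus*
$$d_i=\begin{cases}s_i&\text{if $i$ is released,}\\ s_i-1&\text{if $i$ is an active head machine,}\\ s_i-1+\mu&\text{if $i$ is an active tail machine.}\end{cases}$$

**Lemma 4.8.** *Whenever P3 or P4 is reached, all surpluses are nonnegative, and*
$$\sum_{i\text{ not closed}}d_i\le\kappa+m\mu,\qquad\sum_{i\text{ not closed}}V_i\le K(\kappa+2).$$
*Consequently, $\Psi(z)\le5K$ on reaching P4.*

*Proof.* No rule applies, so active head machines have $d_i>1$, and active tail machines have $d_i>0$ by Lemma 4.7.

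Let $F$ be the set of all fractional edges. Since $x$ is a vertex, $|F|$ is at most the number of tight constraints that involve an edge of $F$. Exactly $x(F)$ of the job constraints (5) involve such an edge. Therefore
$$\sum_is_i=|F|-x(F)\le\kappa+\#\{\text{active machines}\}+\#\{\text{closed machines with a tight constraint}\}.$$
If a closed machine has $x_e+x_{e'}=1+\mu$, then both values are positive, so $s_i\ge y_e+y_{e'}=1-\mu$. Rearranging gives the first inequality.

Next, $V_i\le K(d_i+\mu)$ for every machine that is not closed. For active tail machines this is Lemma 4.7. For released machines and active head machines, $V_i\le s_i\le2d_i$. Summing and using $m\mu<1$ gives the second inequality.

When level $r\ge1$ is dropped, the term added to $\Psi$ therefore has value at most $r^{-3}K(r+2)\le3K/r^2$. No other step of the loop increases $\Psi(z)$, and $\sum_{r\ge1}3/r^2<5$. ∎

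**Lemma 4.9.** *In P4, no head machine is active. Moreover, we can compute in polynomial time a $0/1$ vector $X$ that satisfies (5), agrees with $x$ on its integral coordinates, and has the following properties.*

- (a) *At each active machine, the chosen edges have total width at most $2-\mu$.*
- (b) *At each closed machine, at most one edge of the critical pair is chosen.*
- (c) *The charge vector $z$ of $X$ satisfies $\Psi(z)\le6K/\delta$.*

*Proof.* Here $\kappa=0$, so every surplus is at most $m\mu<1$. Thus no head machine is active.

For each active or closed machine $i$, we define a set $Q_i\subseteq E(i)$ with $y(Q_i)\ge1-\mu$. If $i$ is closed, let $Q_i$ be its critical pair. If $i$ is active, sort $F_i$ by non-increasing width, and let $Q_i$ be the shortest prefix with $y(Q_i)\ge1-\mu$. This prefix exists by Lemma 4.7.

For active $i$, let $\omega$ be the smallest width in $Q_i$. The edges of $F_i$ wider than $\omega$ have total $y$-value less than $1-\mu$. Hence
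$$\sum_{e\in F_i}w_ey_e\le(1-\omega)(1-\mu)+\omega s_i=1-\mu+\omega d_i\le1-\mu+\omega .$$
So $W_i\le2-\mu+\omega$. It follows that (a) and (b) hold as long as some edge of each $Q_i$ is not chosen.

Consider the LP with variables $X\in[0,1]^E$ and $v_i\ge0$, in which the integral coordinates of $x$ are fixed, (5) is imposed, and
$$\sum_{e\in Q_i}(1-X_e)+v_i\ge1\qquad\text{for each active or closed }i .$$
The objective is to minimize $\sum_iv_i+\frac{\delta}{6K}\Psi(z)$, where $z$ is the charge vector of $X$.

Each edge belongs to one job constraint and to at most one set $Q_i$. Up to signs, the constraint matrix is thus a submatrix of a bipartite incidence matrix with unit columns appended, and so it is totally unimodular. The solution $X=x$, $v_i=\mu$ has value at most $(1-\delta)+\frac56\delta<1$. An optimal vertex is therefore integral and has value less than $1$. This forces $v=0$ and $\Psi(z)<6K/\delta$. ∎

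From now on, $\sigma$ is the final assignment and $z$ is the charge vector of $X$. We show that $z$ nearly satisfies all the dropped constraints, and that it pays for every tail machine.

**Lemma 4.10.** *For every $r\in[k]$, we have $\sum_{e\in E_r}w_ez_e\le(1+\delta)n_r$.*

*Proof.* Constraint (9) held when level $r$ was dropped, and afterwards only the charges of edges in $F^{(r)}$ can change within $E_r$. For such an edge, $w_e(z_e-x_e^{(r)})\le(1-x_e^{(r)})z_e$, since all three quantities $w_e,z_e,x_e^{(r)}$ lie in $[0,1]$. So the constraint is violated by at most
$$r^3\Psi(z)\le\frac{6Kr^3}{\delta}=\frac{3072\,r^3}{\delta^5}.$$
On the other hand, $(1+\delta)^{r-1}\ge\frac12e^{\delta r/2}\ge\delta^3r^3/96$. Therefore
$$\delta n_r\ge\delta^2H(1+\delta)^{r-1}\ge\frac{2^{19}}{96}\cdot\frac{r^3}{\delta^5}\ge\frac{3072\,r^3}{\delta^5}.\qquad∎$$

**Lemma 4.11.** *For every tail machine $i$ and every $t\ge0$,*
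$$\big(\mathsf{load}_\sigma(i)-(2-\mu)t\big)^+\le(1+2\delta)\sum_{e\in E(i)}w_ez_e(h_e-t)^+ .$$

*Proof.* Since a tail machine exists, $m>H$, and so $\mu\le\alpha$. Let $A$ be the set of chosen edges at $i$. Then
$$\mathsf{load}_\sigma(i)-(2-\mu)t=\sum_{e\in A}w_e(h_e-t)+\big(w(A)-2+\mu\big)t. \tag{10}$$
If $i$ is not closed, then $z$ is the indicator vector of $A$ on $E(i)$, and (10) proves the lemma whenever $w(A)\le2-\mu$. This covers machines released by R2 and machines that are active in P4.

It remains to consider a machine to which R3 was applied, with critical pair $e,e'$. Let $R$ be the set of its other edges with positive $x$-value at that time. Then $A\subseteq R\cup\{e,e'\}$. By (7) and Definition 4.6,
$$w(R)\le\frac{1-(1-\alpha)^2}{1-\alpha}\le3\alpha .$$

*Case 1: $i$ was released, so $h_{e'}<(1-\delta)h_e$.* If $A$ omits $e$ or $e'$, then $w(A)\le1+3\alpha\le2-\mu$, and we are done. Otherwise, the last term of (10) is at most $(3\alpha+\mu)t\le\delta^2t/4$. We pay for it using one of the two edges.

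- If $t\ge(1-\frac\delta2)h_e$, then $h_{e'}\le(1-\frac\delta2)^2h_e\le(1-\frac\delta2)t$. Since $w_{e'}\ge\frac12$, we have $w_{e'}(h_{e'}-t)\le-\delta t/4$. This negative term cancels the last term of (10).
- If $t<(1-\frac\delta2)h_e$, then $h_e-t\ge\delta t/2$. Since $w_e\ge\frac12$, the last term of (10) is at most $\delta\,w_e(h_e-t)$.

In both situations the lemma holds, even with factor $1+\delta$.

*Case 2: $i$ was closed, so $h_{e'}\ge(1-\delta)h_e$.* By Lemma 4.9(b), $\mathsf{load}_\sigma(i)\le h_e+p(R)$. Let $L=\sum_{b\in E(i)}w_bh_bz_b$ be the fractional load at the moment of closing. Definition 4.6 gives
$$L\ge(1-\alpha)^2(1-\delta)h_e+(1-\alpha)p(R)\ge(1-\alpha)^2(1-\delta)\,\mathsf{load}_\sigma(i).$$
As $\alpha=\delta^2/16$ and $\delta\le\frac1{10}$, this implies $\mathsf{load}_\sigma(i)\le(1+2\delta)L$. Since $1+2\delta\le2-\mu$, we obtain
$$\big(\mathsf{load}_\sigma(i)-(2-\mu)t\big)^+\le(1+2\delta)(L-t)^+\le(1+2\delta)\sum_{b\in E(i)}w_bz_b(h_b-t)^+ .$$
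The last step uses $\sum_{b\in E(i)}w_bz_b\le1$, which is (7) at the moment of closing. ∎

We can now finish the proof of Lemma 4.5. Every head machine $i$ was released by R1. At that time (6) held and $s_i\le2$, and all edges at $i$ have size at most $\delta p_i(J_i)\le\delta u_i$. Its final load is therefore at most $u_i+\delta u_is_i\le(1+2\delta)u_i$, which is part (a).

For part (b), sum Lemma 4.11 over the tail machines and group the edges by level. The resulting bound is
$$(1+2\delta)\sum_{r\in[k]}(\tau_r-t)^+\sum_{e\in E_r}w_ez_e ,$$
and Lemma 4.10 completes the proof. ∎
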